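# Finding an Integral Two-Commodity Flow without Negative Cycles Is PLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cycle cancelling methods for convex multicommodity flows stop when no commodity has a negative feasible cycle. Ouorou and Mahey showed that such a flow need not be optimal when the costs have kinks. We prove that merely finding an integral flow of this kind is PLS-complete, already for two unit demands in a directed network with piecewise linear convex costs given in binary. Equivalently, computing a pure Nash equilibrium of a directed network congestion game is PLS-complete with two players. The earlier PLS-completeness results need an unbounded number of players, or arcs that are forbidden to some players. We obtain the same result for locally optimal single-path routing of two commodities under Kleinrock's delay function. For the piecewise linear costs, optimizing the two commodities in turn from a given routing can take $2^{\Omega(\sqrt n)}$ steps on $n$ arcs, and predicting the outcome is PSPACE-complete.

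**Key words:** multicommodity flows, cycle cancelling, single-path routing, congestion games, local search.

## 1 Introduction

Many routing methods treat one commodity at a time. With the other flows fixed, a commodity is moved along a shortest path or around a negative cycle, until no such move helps. For a single commodity this idea gives polynomial algorithms, both for linear costs [9] and for separable convex costs, differentiable or not [11]. Ouorou and Mahey [13] carried it over to several commodities. They proved that, for differentiable convex costs, a flow is optimal exactly when no commodity has a negative feasible cycle.

This theorem leaves out two situations of practical interest. In the first, the costs are piecewise linear. An example in [13], with two unit demands and the arc costs $\xi$ and $2\max(0,\xi-1)$, shows that the criterion then fails. In the second, each commodity must follow a single path, as in the non-bifurcated flow deviation method [8]. An optimal single-path routing is NP-hard to find even for two commodities [7], so one settles for a routing that no commodity can improve alone. We call such a routing *stable*. With integer breakpoints, it is also what cycle cancelling in unit steps delivers from a single-path start. The question is whether this modest goal can be reached in polynomial time, by any method.

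Stable routings are the pure Nash equilibria of network congestion games [14], and finding one belongs to the class PLS of local search problems [10]. Fabrikant, Papadimitriou and Talwar [6] showed that the problem is polynomial when all players have the same source and sink, and PLS-complete in general. Ackermann, Röglin and Vöcking [1] simplified the hardness proof and extended it to linear delays. In these reductions the number of players grows with the instance. It is also part of the input in the recent CLS-completeness theorem for mixed equilibria [4]. For a fixed number of players, PLS-completeness was proved for *restricted* games, in which each player may use only a prescribed set of arcs: with three players by Ackermann and Skopalik [2], and with two by Dumrauf and Monien [5]. To our knowledge, it was open for every fixed number of players in the ordinary model, where all arcs are available to everybody.

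We prove PLS-completeness in the ordinary model with two commodities, on directed networks with coefficients in binary. Only multiples of the two cost functions in the example of [13] are needed. Thus a polynomial algorithm for that two-commodity setting would solve every problem in PLS. Our results concern integral flows and do not bear on the running time of cycle cancelling for smooth costs and divisible demands.

The difficulty is that two paths can exchange their routes wherever they interact. Fortune, Hopcroft and Wyllie [7] control such exchanges by sending the paths in opposite directions through a stack of switches, and we borrow their induction. A switch of theirs, however, changes state only if both paths move together. We build a memory that can be read at many places and rewritten by moves of one path at a time. Two copies of it take turns, as two copies of a circuit do in the classical PLS reductions [12, 15].

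Section 2 states the problem and Section 3 describes the network. Section 4 determines the shape of the paths. Section 5 contains the main theorem and its version for Kleinrock's function. Section 6 studies the method that optimizes the commodities alternately.

## 2 The Two-Commodity Routing Problem

Let $G$ be a directed network with $n$ arcs. Commodity $k\in\{1,2\}$ sends one unit from $s_k$ to $t_k$, and $\bar k$ denotes the other commodity. The flows are $x_1,x_2$, the total flow is $\xi=x_1+x_2$, and the cost is $f=\sum_e f_e(\xi_e)$. Except in Theorem 2, each arc cost has one of the forms

$$f_e(\xi)=\ell_e\,\xi\qquad\text{or}\qquad f_e(\xi)=p_e\max(0,\xi-1),\tag{1}$$

with a nonnegative integer coefficient written in binary.

As in [13], a cycle with forward arcs $\gamma^+$ and backward arcs $\gamma^-$ is *$k$-feasible* if $x_k>0$ on $\gamma^-$. It is *negative* if

$$\sum_{e\in\gamma^+}f_e^+(\xi_e)-\sum_{e\in\gamma^-}f_e^-(\xi_e)<0,$$

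where $f_e^+$ and $f_e^-$ are the right and left derivatives.

All paths are simple and directed. A *routing* is a pair $(P_1,P_2)$, where $P_k$ is a path from $s_k$ to $t_k$. The path $P_k$ is a *best reply* if it minimizes $f$ for fixed $P_{\bar k}$. The routing is *stable* if both paths are best replies. Stable routings are the pure equilibria of the congestion game in which an arc with $r$ users has delay $f_e(r)-f_e(r-1)$. A best reply is a shortest path, so finding a stable routing is in PLS.

**Proposition 1** *Suppose that every directed cycle contains an arc with $\ell_e>0$. An integral flow has no negative $k$-feasible cycle for either $k$ if and only if it is a stable routing.*

**Proof.** Fix an integral $x_{\bar k}$. By the single-commodity criterion [3, 11], there is no negative $k$-feasible cycle exactly when $x_k$ minimizes $f$ over all unit flows from $s_k$ to $t_k$. The breakpoints are integers, so an integral minimizer exists. No minimizer has a directed cycle in its support. The integral minimizers are therefore exactly the best replies. □

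It is convenient to put the congestion on nodes. Consider a digraph with a *length* on each arc and a *penalty* on each node other than the four terminals. No arc enters a source or leaves a sink. The *cost* of $P_k$ is its length plus the penalties of the nodes that it shares with $P_{\bar k}$. Splitting each nonterminal node into an arc gives an instance of (1) with the same best replies. We work in this form.

We now describe the problem to be reduced. A *branching program* on words $\alpha\in\{0,1\}^N$ is an acyclic digraph with a start node and two outputs, 0 and 1. Every node other than an output has two outgoing arcs, carrying the *tests* "$\alpha_i=0$" and "$\alpha_i=1$" for some $i$. A *descent system* consists of two maps

$$S:\{0,1\}^N\to\{0,1\}^N,\qquad \Phi:\{0,1\}^N\to\{0,\dots,2^L-1\},$$

such that $\Phi(S(\alpha))<\Phi(\alpha)$ whenever $S(\alpha)\ne\alpha$. Each bit of $S$ and of $\Phi$ is given by a branching program.

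**Proposition 2** *Finding a fixed point of $S$ in a descent system is PLS-hard.*

**Proof.** It is PLS-complete to find a cut in a weighted graph whose weight cannot be increased by moving one vertex [15]. Let $\alpha$ encode the cut and let $\Phi(\alpha)$ be the weight of the uncut edges. Let $S$ move the first vertex whose move lowers $\Phi$, if there is one. The fixed points are the required cuts.

Lists of binary integers can be summed and compared in logarithmic space. Hence every bit of $S$ and $\Phi$ is computable in logarithmic space from the graph and $\alpha$. With the graph fixed, the time-stamped configurations of this computation form a branching program, which can be built in polynomial time. □

## 3 The Network

Fix a descent system. The network has two *registers*, numbered 1 and 2. Commodity $k$ is meant to ascend register $k$, run a program, and descend through all or part of register $\bar k$. An ascent stores a word, and the descent of the other commodity locks it. While a word $\alpha$ is locked in one register, $S(\alpha)$ is written into the other, one cell at a time. The commodities then exchange roles.

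### 3.1 Registers

A register is a sequence of *cells* $1,\dots,J$, followed by a *top*, numbered $J+1$. The cells are grouped into $N$ consecutive *blocks*. The first cell of each block is *free*, and the others are *gates*. When needed, a superscript gives the cell of a node.

Each cell has nodes $z_0,z_1,a,b,h_0,h_1,y_0,y_1$. Write $z_v^+$ for the node $z_v$ of the next cell, or of the top. For $v\in\{0,1\}$, the cell has the *up arcs*

$$z_v\to a,\qquad a\to h_v,\qquad h_v\to y_v,\qquad y_v\to z_v^+,$$

and the further arcs

$$z_v^+\to b,\qquad b\to y_v,\qquad y_v\to z_v,\qquad h_v\to z_v,\qquad a\to b.$$

The register is completed as follows.

- A free cell also has the arcs $y_v\to z_{1-v}$ and $h_v\to z_{1-v}$.
- A gate has a label $\tau\in\{0,1\}$. A node $u$ subdivides $z_{1-\tau}\to a$ into two up arcs, a node $w$ subdivides $b\to y_\tau$, and there is an arc $u\to w$.
- The top has nodes $z_0,z_1,a,b$, up arcs $z_v\to a$, and arcs $a\to b$ and $b\to z_v$.
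- In register $k$ we set $s_k=z_0^1$ and $t_{\bar k}=z_1^1$. Arcs that enter a source or leave a sink are deleted.

An *ascent* is a path of up arcs from $s_k$. It gives the *value* $v_j$ to cell $j$ if it visits $h^j_{v_j}$. Putting $v_0=0$, it enters cell $j$ at $z^j_{v_{j-1}}$. It is *consistent* if $v_j=v_{j-1}$ for every gate $j$ that it crosses. A consistent ascent to $a^{J+1}$ *spells* the word whose $i$-th bit is the common value in block $i$.

A consistent ascent to $z^j_v$ has an *opposite descent* from $z^j_{1-v}$ to $t_{\bar k}$. This descent crosses each cell $l=j-1,\dots,1$ through $b$, $y_{1-v_l}$ and $z_{1-v_{l-1}}$, passing through $w$ if the arc is subdivided. It is disjoint from the ascent.

**Example of a gate**

If the value of a gate is $\tau$, the ascent and the descent are

$$z_\tau\to a\to h_\tau\to y_\tau\to z_\tau^+,\qquad z^+_{1-\tau}\to b\to y_{1-\tau}\to z_{1-\tau}.$$

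They avoid $u$ and $w$, and we call the gate *open*. If the value is $1-\tau$, they are

$$z_{1-\tau}\to u\to a\to h_{1-\tau}\to y_{1-\tau}\to z^+_{1-\tau},\qquad z^+_\tau\to b\to w\to y_\tau\to z_\tau,$$

and the gate is *closed*.

### 3.2 Programs and Exits

An *evaluation* of a register consists of copies of the branching programs for the bits $0,\dots,L-1$ of $\Phi$, with all tests referring to that register. Both outputs of each copy have an arc to the start of the next copy, or to a final node in the case of the last copy.

We add one node $\lambda$. Each commodity $k$ gets two programs, made of new nodes.

- Its *holding program* begins with an arc from $\lambda$ to an evaluation of register $\bar k$. It ends with an arc from the final node to $b^{J+1}$ of register $\bar k$.
- Its *writing program* begins with an arc from $a^{J+1}$ of register $k$ to an evaluation of register $k$. Then come branching programs for the bits $1,\dots,N$ of $S$, also referring to register $k$. The first starts at the final node of the evaluation. The outputs of the $i$-th are called $o_{i,0}$ and $o_{i,1}$. For $i<N$, an arc joins $o_{i,v}$ to the start of the next one and carries the test "bit $i$ of register $\bar k$ equals $v$".

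Every arc $g\to g'$ that tests whether bit $i$ of some register equals $\tau$ receives a gate of its own, with label $\tau$, in block $i$ of that register. The arc is replaced by

$$g\to u\to w\to g'.\tag{2}$$

There are no other gates. By symmetry, both registers have the same number $J$ of cells. For given values in the registers, the *run* of a program is the path through it that takes only true tests, and hence only open gates.

Finally, commodity $k$ gets the following arcs:

- a *writing arc* $o_{i,v}\to h^j_{1-v}$, for all $i$ and $v$ and every cell $j$ in block $i$ of register $\bar k$;
- a *near exit* $b^j\to t_k$ from register $k$, for $1\le j\le J$;
- a *top exit* $b^{J+1}\to t_k$ from register $k$;
- a *far exit* $b^j\to t_k$ from register $\bar k$, for $2\le j\le J$.

The association of arcs with a commodity is only a naming convention. Both commodities may use every arc.

### 3.3 Costs

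Let $m$ be the number of nodes, and put

$$R=5m,\qquad D=R(J+1),\qquad T=2^LD,\qquad U=2T+DJ.$$

Thus $D\Phi(\alpha)+D\le T$ for every word $\alpha$.

The length of an arc is a *base length* plus a *surcharge*. The base length is 1 for the arcs $a\to h_1$ and 0 for the other up arcs. It is 3 for arcs from a node $y$ to a node $z$ of the same cell, and 2 for all remaining arcs. The nonzero surcharges are as follows.

| Arc | Surcharge |
|---|---|
| arc entering $b^j$, $j\le J$ | $D$ |
| arc leaving output 1 of a program for bit $r$ of $\Phi$ | $2^rD$ |
| writing arc into cell $j$ | $U+R(J+1-j)-D(j-1)$ |
| near exit | $U-D$ |
| top exit | $U-1$ |
| far exit | $U$ |

The penalty is 2 at each node $h$, $T$ at each node $b^{J+1}$, and $2T+D$ at $\lambda$. All other nodes are *hard*. Their penalty is $4U$, except that $b^1$ of register 2 has penalty $2U$. We also count the terminals as hard, since they cannot be shared.

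The construction takes polynomial time. The up arcs form an acyclic graph, so every directed cycle has positive length and Proposition 1 applies.

We shall use four facts about costs.

- **(C1)** On any path, the base lengths and the penalties at nodes $h$ add up to less than $R$.
- **(C2)** The run of an evaluation on $\alpha$ has total surcharge $D\Phi(\alpha)$. A descent from the top has total surcharge $DJ$.
- **(C3)** A writing arc into cell $j$ and a descent from that cell have total surcharge $U+R(J+1-j)$.
- **(C4)** If a path ends with a top, near or far exit, then its last two arcs have total length $U+3$, $U+4$ or $U+D+4$, respectively.

## 4 Structure of the Paths

Call a path *taut* if none of its subpaths can be replaced by a single arc of smaller length. Every best reply is taut. A routing is *clean* if both paths are taut and they share no hard node.

We distinguish three possible endings of $P_{\bar k}$. Each is a property of that path alone, and each defines a *frontier* in register $k$.

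- The path *holds* $\alpha$ if it ends with the last arc of its holding program, an arc from $b^{J+1}$ to a node $z^{J+1}$, and the descent opposite to the ascent spelling $\alpha$. The frontier is $J+1$.
- It *writes $v$ at cell $j$* if it ends with a writing arc into $h^j_{1-v}$, an arc to a node $z^j$, and a descent opposite to some consistent ascent. The frontier is $j$.
- It *quits* if it ends with an exit. The frontier is 1, and the descent is the single node $t_{\bar k}$.

The cells before the frontier are *locked*. By (C3) and (C4), a path that writes or quits has length at least $U$.

**Proposition 3** *Suppose that $P_{\bar k}$ is taut and that the two paths share no hard node of register $k$. Then $P_{\bar k}$ holds, writes or quits. Let $j$ be the frontier.*

*(a) $P_k$ begins with the consistent ascent to which the descent of $P_{\bar k}$ is opposite, followed by one more up arc.*

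*(b) If $j\le J$, then $P_{\bar k}$ avoids $a^j$ and $b^j$. Hence this beginning of $P_k$ can be completed through the near exit of cell $j$ at an additional cost of $U+4$.*

**Proof.** Put $P=P_k$ and $Q=P_{\bar k}$. Assume that $P$ begins with a consistent ascent to $z^j_v$ and that $Q$ ends with the opposite descent from $z^j_{1-v}$. This is true for $j=1$ and $v=0$. We show that either $j$ is the frontier or the same assumption holds for $j+1$.

If $j>1$, the descent contains $b^{j-1}$ and $y^{j-1}_{1-v}$. So $P$ leaves $z_v$ by its up arc, and $Q$ does not enter $z_{1-v}$ from cell $j-1$. If $j=1$, the only arc leaving $z_v$ is its up arc.

Suppose that $j=J+1$. Then $P$ goes to $a$. The path $Q$ must come from $b$, and it must enter $b$ from its holding program. Thus $Q$ holds.

Now let $j\le J$. We claim that $Q$ avoids $a$. This is clear if $P$ goes directly from $z_v$ to $a$. Otherwise the cell is a gate and $P$ goes to $u$. The only other predecessor of $a$ is then $z_{1-v}$, which $Q$ leaves towards $b^{j-1}$. The claim follows.

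There are three ways for $Q$ to enter $z_{1-v}$.

- It uses an exit. Then $j=1$ and $Q$ quits.
- It comes from a node $h$ of cell $j$. Since it avoids $a$, it enters that node by a writing arc. Thus $Q$ writes at cell $j$.
- It comes from a node $y_{1-v'}$ of cell $j$, where $v'=v$ if the cell is a gate.

Consider the third case. The predecessor of $y_{1-v'}$ on $Q$ is not $h_{1-v'}$, because the arc $h_{1-v'}\to z_{1-v}$, of length 2, could replace a subpath of length 3. So the predecessor is $b$ or $w$. It is $w$ exactly when the cell is a gate with $v=1-\tau$, and then $P$ visits $u$. In that event $Q$ must enter $w$ from $b$, and $P$ must go from $u$ to $a$. In all events, $a\in P$ and $b\in Q$.

The nodes $z_0,z_1,b$ and $y_{1-v'}$ are now occupied. Hence $P$ can only continue by $a\to h_{v'}\to y_{v'}\to z^+_{v'}$. The only predecessor of $b$ that is left for $Q$ is $z^+_{1-v'}$. This completes the induction and proves (a).

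For (b), it remains to show that $Q$ avoids $b^j$. Suppose that it visits this node. If $j\ge2$, the visit precedes the final writing arc. The rest of $Q$ then has length at least $U+R$, whereas the far exit from $b^j$ has length $U+2$. If $j=1$, then $Q$ goes from $b^1$ to a node $y$ of cell 1. The rest of $Q$ has length at least $U$ by (C3) and (C4), whereas an arc of length 3 joins that node to $t_{\bar k}$. Both cases contradict tautness. □

**Proposition 4** *Under the hypotheses of Proposition 3, consider a locked gate of register $k$. If it is closed, neither path uses an arc of (2). If it is open, a path that visits $u$ or $w$ uses all three arcs of (2).*

**Proof.** In a closed gate, $u$ lies on the ascent and $w$ on the descent. Both nodes are hard and the paths are simple, so no other arc at these nodes is used.

In an open gate, the hard nodes $z_{1-\tau}$, $a$, $b$ and $y_\tau$ lie on the ascent or the descent. There, $z_{1-\tau}$ is followed by the node $b$ of the preceding cell, $a$ is preceded by $z_\tau$, $b$ is followed by $y_{1-\tau}$, and $y_\tau$ is preceded by $h_\tau$. So the arcs $z_{1-\tau}\to u$, $u\to a$, $b\to w$ and $w\to y_\tau$ are unused. Only the arcs of (2) remain at $u$ and $w$. □

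Consequently, when we trace a path forwards or backwards across a test whose gate is locked, the path stays in the same program and the test is true.

**Proposition 5** *Every stable routing is clean.*

**Proof.** Both paths are best replies, hence taut. Commodity 2 can use the path $s_2\to a^1\to b^1\to t_2$ from register 2. Its length is $U+4$, and commodity 1 can reach none of its nodes except $b^1$. So $P_2$ costs at most $3U+4<4U$. No hard node is therefore shared, except possibly $b^1$ of register 2.

Proposition 3 now applies to register 1, and describes a beginning of $P_1$ inside that register. If $P_2$ does not hold, this beginning can be completed at cost $U+4$. If $P_2$ holds, it can be completed through the top exit at cost $U+3+T$. Both amounts are less than $2U$, so $P_1$ does not pay the penalty at $b^1$ of register 2. □

## 5 Complexity of Stable Routings

We first study best replies when one commodity holds a word.

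**Proposition 6** *Consider a clean routing in which $P_{\bar k}$ holds $\alpha$.*

*(a) $P_k$ begins with the ascent spelling $\alpha$. The path $P_{\bar k}$ ends with the node $a^{J+1}$ of register $\bar k$, the node $\lambda$, the run of its holding program on $\alpha$, and its descent.*

*(b) Suppose that $P_k$ writes $v$ at a cell $j$ of block $i$. Then $P_k$ consists of its ascent, the run of its writing program up to $o_{i,v}$, the node $h^j_{1-v}$, and its descent. The values of the locked cells of register $\bar k$, and the value $v$ for cell $j$, are those of the ascent spelling $S(\alpha)$.*

*(c) Commodity $k$ has a reply of cost less than $2U$. If $P_k$ is a best reply, then it writes, or it holds a word $\beta$ with $\Phi(\beta)<\Phi(\alpha)$.*

**Proof.** (a) The first assertion is Proposition 3(a). All cells of register $k$ are locked, so by Proposition 4 we can trace $P_{\bar k}$ backwards through its holding program to $\lambda$. The predecessors of $\lambda$ are the two nodes $a^{J+1}$, and that of register $k$ lies on $P_k$.

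(b) The tests before $o_{i,v}$ concern register $k$ or the first $i-1$ blocks of register $\bar k$. All their gates are locked. Tracing backwards from $o_{i,v}$, we pass only true tests and reach the end of the ascent of $P_k$. Hence the first $i-1$ blocks agree with $S(\alpha)$, and $v=S(\alpha)_i$. If block $i$ has a locked cell, then cell $j$ is a gate. In this case $P_k$ goes from $h^j_{1-v}$ to $z^j_{1-v}$, so the locked cells of block $i$ have value $v$.

(c) Put $B=U+D+D\Phi(\alpha)$, so that $B\le U+T<2U$. Follow the ascent of $P_k$, run the writing program up to $o_{1,v}$ with $v=S(\alpha)_1$, and write $v$ at cell 1. This run uses only open gates of register $k$, so we obtain a simple path. The path $P_{\bar k}$ does not meet the run, since tracing it backwards would lead to $a^{J+1}$ of register $k$. By (C1)–(C3), this reply costs less than

$$D\Phi(\alpha)+U+RJ+R=B.$$

Let $P_k$ be a best reply, and suppose that it quits. If it visits $\lambda$ or the node $b^{J+1}$ of register $k$, both of which lie on $P_{\bar k}$, it costs at least $T+U\ge B$. Otherwise it enters its writing program after its ascent and pays $D\Phi(\alpha)$ for the evaluation. It must then end with a far exit, because the hard nodes $b^1,\dots,b^J$ of register $k$ lie on $P_{\bar k}$. By (C4) it again costs at least $B$. So $P_k$ does not quit.

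If $P_k$ holds $\beta$, then (a) applies to both commodities, and they share $\lambda$. The cost of $P_k$ is at least

$$(2T+D)+D\Phi(\beta)+DJ=U+D+D\Phi(\beta).$$

This must be less than $B$, whence $\Phi(\beta)<\Phi(\alpha)$. □

**Proposition 7** *Consider a clean routing in which $P_{\bar k}$ holds $\alpha$ and $P_k$ writes $v$ at cell $j$. Let $A$ be the ascent to $a^{J+1}$ in register $\bar k$ that agrees with $S(\alpha)$ in cells $1,\dots,j$ and has value 0 in all later cells.*

*(a) Commodity $\bar k$ has a reply of cost less than $U$. If $P_{\bar k}$ is a best reply, it begins with $A$.*

*(b) If $P_{\bar k}$ begins with $A$ and $P_k$ is a best reply, then $j=J$ and $S(\alpha)=\alpha$.*

**Proof.** (a) Replace the part of $P_{\bar k}$ up to $a^{J+1}$ of register $\bar k$ by $A$. By Proposition 6(a) and (b), the result is a simple path disjoint from $P_k$. It costs less than $D\Phi(\alpha)+DJ+R<U$.

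By Proposition 3, the old and new paths agree until they enter cell $j$. From there to $a^{J+1}$, the new path costs $v\le1$. If $P_{\bar k}$ is a best reply, its corresponding part costs at most $v$. That part therefore uses only up arcs and avoids $h^j_{1-v}$, where it would pay a penalty of 2. It spends $v$ on the arc $a^j\to h^j_v$, so it gives the value 0 to every later cell.

(b) Both paths are now known completely. The surcharges on $P_k$ total

$$D\Phi(\alpha)+U+R(J+1-j).\tag{3}$$

Suppose that $j<J$. Let $i'$ be the block of cell $j+1$, and put $v'=S(\alpha)_{i'}$. Commodity $k$ can keep its ascent, run its writing program up to $o_{i',v'}$, and continue by

$$o_{i',v'}\to h^{j+1}_{1-v'}\to z^{j+1}_{1-v}.$$

The second arc exists because $v'=v$ when cell $j+1$ is a gate. The ascent $A$ is consistent in cells $1,\dots,j$, so the path can finish with the opposite descent. All gates used by the run are open. The new path is therefore simple, and it shares at most the node $h^{j+1}_{1-v'}$ with $P_{\bar k}$. Its surcharges are smaller than (3) by $R$. By (C1) it is cheaper than $P_k$, a contradiction.

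Thus $j=J$, and $A$ spells $S(\alpha)$. Commodity $k$ can keep its ascent, pass through $\lambda$, run its holding program and hold $S(\alpha)$. This path shares only $\lambda$ with $P_{\bar k}$, and it costs less than $U+D+D\Phi(S(\alpha))+R$. If $S(\alpha)\ne\alpha$, this amount is at most (3), which is again a contradiction. □

**Proposition 8** *In every stable routing exactly one commodity holds. The word that it holds is a fixed point of $S$, and both paths begin with ascents spelling this word.*

**Proof.** The routing is clean by Proposition 5. Suppose that neither commodity holds. By Proposition 3(b), each path costs at most $U+4$ after its initial ascent to the frontier. Writing costs at least $U+R$, so both commodities quit. Both frontiers are then 1, and each whole path costs at most $U+4$.

By (C4), neither path uses a far exit, and all arcs except the last two have length at most 1. These arcs are up arcs. So $P_k$ lies in register $k$, apart from its sink. The ascent spelling $0^N$, followed by $b^{J+1}$ and the top exit, is then available at cost $U+3$. Every other path of the form just found costs more. Both commodities therefore take these paths. We call this the *zero routing*.

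In the zero routing, either commodity can keep its ascent, pass through $\lambda$ and hold $0^N$. It then shares only the node $b^{J+1}$ of the other register, and its cost is less than

$$D\Phi(0^N)+T+DJ+R\le U.\tag{4}$$

So the zero routing is not stable, and some path $P_{\bar k}$ holds a word $\alpha$.

If $P_k$ also held a word $\beta$, Proposition 6(c) would give both $\Phi(\beta)<\Phi(\alpha)$ and $\Phi(\alpha)<\Phi(\beta)$. Hence $P_k$ writes. By Proposition 7, it writes at cell $J$, we have $S(\alpha)=\alpha$, and the ascent of $P_{\bar k}$ spells $\alpha$. So does the ascent of $P_k$, by Proposition 6(a). □

Our main result follows.

**Theorem 1** *For two unit demands in a directed network with costs (1) given in binary, it is PLS-complete to find a stable routing. It is likewise PLS-complete to find an integral flow with no negative feasible cycle for either commodity. In particular, computing a pure Nash equilibrium of a two-player directed network congestion game is PLS-complete, with nonnegative nondecreasing delays common to both players and no forbidden arcs.*

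**Proof.** Membership in PLS was noted in Section 2. For the second problem, observe that with costs (1) some path minimizes $f$ over all unit flows of a commodity when the other path is fixed. So every stable routing is a solution.

The network of Section 3 is built in polynomial time from a descent system. By Proposition 8, a fixed point can be read from any stable routing. Propositions 1 and 2 complete the proof. □

The message routing problem studied in [8, 13] has Kleinrock's costs

$$f_e(\xi)=\frac{\xi}{c_e-\xi},\qquad \xi<c_e.\tag{5}$$

When flows may be split, a flow that no commodity can improve alone is globally optimal [13]. When each commodity must use one path, even this local property is hard to achieve.

**Theorem 2** *Consider two unit demands in a directed network with costs (5) and rational capacities given in binary. Given a feasible single-path routing, it is PLS-complete to find one whose total cost cannot be decreased by changing the path of one commodity.*

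**Proof.** A best reply is again a shortest path, and the costs of all feasible routings have a common denominator with polynomially many bits. So the problem is in PLS.

Take the network of Section 3, and let $F$ denote the total length of a routing plus the penalties of its shared nodes. Put $\theta=3m$. Split each nonterminal node of penalty $p$ into an arc of capacity $2+2/(\theta p)$. This arc costs less than 1 with one user, and exactly $\theta p$ with two. Replace each original arc of length $\ell$ by two parallel arcs of capacity $1+1/(\theta\ell+1)$. Each copy admits only one user, at cost $\theta\ell+1$.

Every original routing lifts to a feasible one, which supplies the initial routing. Every feasible routing projects to an original one, and its cost lies in $[\theta F,\theta F+3m)$. If the projection is not stable, one commodity can lower $F$ by at least 1. Its new path can be lifted to copies that the other commodity does not use, and the cost (5) then decreases. Hence stable routings project to stable routings. □

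**Discussion**

Each of the following changes makes the problem of Theorem 1 polynomial.

- If the coefficients in (1) are polynomially bounded, then every improving sequence has polynomial length.
- If fractional flows are accepted, an optimal flow can be found by linear programming, and it has no negative feasible cycle.
- If the commodities have a common source or a common sink, an optimal routing is obtained from one integral minimum cost flow.

On the other hand, identifying $s_1$ with $t_2$, or $s_2$ with $t_1$, does not change the available simple paths in our network. Theorem 1 therefore holds even for one unit in each direction between two nodes. It extends to every fixed number $K\ge2$ of commodities by giving each additional commodity an isolated arc.

## 6 The Alternating Method

In the *alternating method*, the two commodities take turns. At its turn, a commodity moves to a best reply, unless its path already is one. By the proof of Proposition 1, a turn can be carried out by cancelling negative $k$-feasible cycles in unit steps until none remains. The lower bound below needs no complexity assumption.

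**Theorem 3** *Consider the alternating method for two unit demands in a directed network with costs (1) given in binary.*

*(a) There are networks with $n$ arcs and coefficients of polynomial bit length, and initial routings, on which it takes $2^{\Omega(\sqrt n)}$ turns to reach a stable routing, however ties are broken.*

*(b) For any polynomial-time rule for breaking ties, it is PSPACE-complete to decide whether the final routing, reached from a given initial routing, uses a given arc.*

**Proof.** Take a descent system in which $\Phi$ has its maximum value on every word whose last bit is 0. Start the method from the zero routing. We show that it follows the orbit of $0^N$ under $S$.

Call a routing *$\alpha$-ready* if the following conditions hold:

- it is clean;
- the commodity $\bar k$ that had the last turn holds $\alpha$;
- $P_{\bar k}$ begins with an ascent to $a^{J+1}$, and if this ascent spells a word $\beta$ with $\Phi(\beta)<\Phi(\alpha)$, then $\beta=S(\alpha)$.

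A best reply of cost less than $2U$ to a taut path always gives a clean routing. The paths of the zero routing are taut. By (4), the first best reply costs less than $U$, so it holds $0^N$. By Proposition 6(a) it passes through $a^{J+1}$ of its own register. It reaches that node by the ascent spelling $0^N$, which is the only way to do so at cost 0. The routing is now $0^N$-ready.

Consider an $\alpha$-ready routing. By Proposition 6(c), the next turn gives a clean routing, and there are two cases.

*Commodity $k$ holds a word $\beta$ with $\Phi(\beta)<\Phi(\alpha)$.* The ascent of $P_{\bar k}$ spells $\beta$, so $\beta=S(\alpha)$. The ascent of $P_k$ spells $\alpha$. The new routing is thus $S(\alpha)$-ready.

*Commodity $k$ writes.* By Proposition 7(a), the following best reply of commodity $\bar k$ costs less than $U$. It gives a clean routing in which $P_{\bar k}$ again holds $\alpha$ and begins with the ascent $A$ of that proposition. Either $A$ spells $S(\alpha)$, or its last cell has value 0. In the latter case, any word that it spells has maximum $\Phi$. The routing is again $\alpha$-ready.

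The method therefore advances along the orbit by at most one word per turn. Every change of path lowers $f$, so it reaches a stable routing. By Proposition 8, both ascents then spell the fixed point at the end of the orbit.

For (a), let a word consist of a counter $c$ with $q$ bits and a final bit. Put

$$\Phi(c,0)=2^q,\quad S(c,0)=(2^q-1,1),\qquad \Phi(c,1)=c,\quad S(c,1)=(\max(c-1,0),1).$$

Each bit of these maps has a branching program with $O(q)$ nodes. The network has $O(q^2)$ arcs, its coefficients have $O(q)$ bits, and the orbit has $2^q+1$ words.

For (b), the method can be simulated in polynomial space. For hardness, take a deterministic polynomial-space machine that always halts, together with an input. Encode its configurations by $q$ bits, with the first bit equal to 1 exactly in an accepting state. Let a word consist of a configuration, a counter and a final bit.

The function $\Phi$, the counter and the final bit behave as in (a). On a word ending in 0, the map $S$ installs the initial configuration. Whenever $S$ decrements the counter, it also performs one step of the machine, leaving halting or malformed configurations unchanged. These maps are computable in logarithmic space, so they form a descent system of polynomial size.

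The machine halts within $2^q-1$ steps, so the fixed point at the end of the orbit contains its halting configuration. Thus the machine accepts exactly when the final routing uses the arc $a^1\to h^1_1$ of register 1. □

## 7 Conclusion

For one commodity with piecewise linear convex costs and integer breakpoints, an integral flow without negative cycles is optimal and can be found in polynomial time. With a second unit demand, finding such a flow in a directed network is as hard as any local search problem in PLS. The same is true of locally optimal single-path routing under Kleinrock's delay function.

Our construction relies on the directions of the arcs, and on congestion penalties that are much larger than the cost of using an arc alone. It leaves open the complexity, for a fixed number of unit demands, of undirected networks and of affine delays with nonnegative coefficients.
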